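\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{On the Wasserstein distance between the zeros of a random elliptic polynomial and the uniform measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the zeros of $\sum_k \xi_k\binom nk^{1/2}z^k$ on the Riemann sphere, where the coefficients are i.i.d.\ copies of an arbitrary non-constant complex random variable $\xi$. For $1\le p<\infty$, their $p$-Wasserstein distance to the uniform measure has the optimal order $n^{-1/2}$ if and only if $|\xi|$ belongs to Feller's class, which contains all laws of finite variance. When $|\xi|$ is attracted to an $\alpha$-stable law, the rescaled distance converges to a constant depending only on $p$ and $\alpha$. For $p=\infty$, the distance has the same order $(\log n)^{1/4}n^{-1/2}$ as for Gaussian coefficients if and only if $\xi$ is centered and $\P(|\xi|>x)\le x^{-4}e^{O(\sqrt{\log x})}$.
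\end{abstract}

\section{Introduction}

How evenly $n$ points cover a surface can be measured by the cost of moving their empirical measure onto the uniform measure. This cost, the Wasserstein distance $W_p$, is at least of order $n^{-1/2}$. Independent points in a square miss that order by a factor $(\log n)^{1/2}$ for finite $p$ \cite{AKT} and by a factor $(\log n)^{3/4}$ for $p=\infty$ \cite{LS}. Butez, Dallaporta and Garc\'ia-Zelada \cite{BDG} showed that the optimal order is reached for finite $p$, with no stationarity assumption, under two hypotheses: the counts in squares have small $p$-th centered moments, and the mean measure has a density bounded above and below. Stationary versions appear in \cite{LY,HL}.

One of the basic examples in \cite{BDG} is the zero set of the flat Gaussian analytic function, which is a perturbed lattice by a theorem of Sodin and Tsirelson \cite{ST2}. Its compact counterpart is the zero set of the elliptic polynomial
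\begin{equation}\label{eq:P}
P_n(z)=\sum_{k=0}^n \xi_k\binom nk^{1/2}z^k
\end{equation}
with Gaussian coefficients, for which the optimal $W_2$ rate is proved in \cite{GA}. Equidistribution itself does not require Gaussian coefficients. It holds for all non-constant i.i.d.\ coefficients with $\E\log(1+|\xi_0|)<\infty$ \cite{KZ}.

For which coefficient laws are the zeros as evenly spread as a lattice? The criteria above do not answer this question. Rotation invariance is lost outside the complex Gaussian case, and for random signs the mean measure is purely atomic.

In this paper we give a necessary and sufficient condition. For finite $p$ it is Feller's condition \cite{Feller} for the stochastic compactness of sums of independent variables. Every law of finite variance satisfies it, and so does the Cauchy law, but no moment assumption of order less than two implies it. In each stable domain of attraction we also find the limit of the rescaled cost. In particular, random signs and Gaussian coefficients have the same cost to first order. For $p=\infty$ we find a different necessary and sufficient condition, with a threshold at the fourth moment.

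Section \ref{sec:back} fixes the setting and Section \ref{sec:res} states the results. Section \ref{sec:app} gives examples, including a family of hyperuniform processes driven by stable noise. Section \ref{sec:com} discusses earlier work. The proofs occupy Sections \ref{sec:proofs} and \ref{sec:local}.

\section{Background}\label{sec:back}

\subsection{Zeros and Wasserstein distance}

Throughout, $\xi$ is a complex random variable which is \emph{not almost surely constant}, and the $\xi_k$ in \eqref{eq:P} are independent copies of it. We equip the Riemann sphere with the round metric $|\mathrm dz|/(1+|z|^2)$ and the uniform probability measure $\mu$. Zeros are counted with multiplicity, and $n-\deg P_n$ of them are placed at $\infty$. If $P_n\equiv0$, we replace it by the constant $1$. Let $\mu_n$ be the empirical probability measure of the zeros.

For two measures of equal mass, $W_p^p$ is the infimum of $\int d(x,y)^p\dd q$ over their couplings $q$. The distance $W_\infty$ is the infimum of the $q$-essential supremum of $d(x,y)$.

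The proofs take place on the sphere $S_n$ obtained by multiplying distances by $\sqrt n$. It has area $\pi n$. Let $Z_n$ be the counting measure of the zeros on $S_n$, and let $m$ be the area measure divided by $\pi$. Then
\[
\tfrac1nW_p^p(Z_n,m)=n^{p/2}W_p^p(\mu_n,\mu),\qquad W_\infty(Z_n,m)=\sqrt n\,W_\infty(\mu_n,\mu).
\]
The balls of radius $1/2$ around any $n$ points have total $m$-measure at most $n/4$. Hence $W_p(\mu_n,\mu)\ge\frac38n^{-1/2}$ always holds, as in \cite[Lemma 1]{BDG}.

\subsection{Feller's class}

For $x>0$ set
\[
G(x)=\P(|\xi|>x),\qquad V(x)=\E\big[|\xi|^21_{|\xi|\le x}\big],\qquad Q(x)=\E\min\big(1,|\xi|^2/x^2\big).
\]
We say that $|\xi|$ is in \emph{Feller's class} if
\begin{equation}\label{eq:F}
\limsup_{x\to\infty}\frac{x^2G(x)}{V(x)}<\infty. \tag{F}
\end{equation}
For $0<\alpha\le2$, the classical condition for attraction to an $\alpha$-stable law is
\begin{equation}\label{eq:Fa}
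\lim_{x\to\infty}\frac{x^2G(x)}{V(x)}=\frac{2-\alpha}{\alpha}. \tag{F$_\alpha$}
\end{equation}
It holds with $\alpha=2$ whenever the variance is finite. For $\alpha<2$ it means that $G$ is regularly varying with index $-\alpha$.

\subsection{Local limits and invariant transport}

For $x\in S_n$, let $T_x:\C\to S_n$ be the exponential map in the frame given by the meridian and the parallel through $x$. Any frame is used at the poles. We always write $o$ for a uniform point of $S_n$, independent of everything else. Point processes $Z_n$ on $S_n$ \emph{converge locally} to $Z$ if $T_o^{-1}Z_n\to Z$ in law for the vague topology.

Let $Z$ be a stationary point process on $\C$ of intensity $1/\pi$. Its Palm expectation $\E^0$ is characterized by Campbell's formula
\[
\E\int h(Z-x,x)\,Z(\mathrm dx)=\frac1\pi\,\E^0\int h(Z,x)\dd x .
\]
A probability kernel $K(Z,\mathrm dy)$ is \emph{balancing} \cite{LT} if displacing the mass at each $x\in Z$ according to $K(Z-x,\cdot)$ gives $\mathrm{Leb}/\pi$ almost surely. The transport cost per point is
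\[
c_p(Z)=\inf_{K\text{ balancing}}\E^0\int|y|^pK(Z,\mathrm dy).
\]
It is also the infimum of the cost per point over stationary random couplings of $Z$ and $\mathrm{Leb}/\pi$. Indeed, the conditional expectation of such a coupling given $Z$ comes from a balancing kernel with the same cost. Up to scaling, $c_p(Z)$ is the quantity $\mathrm{Wass}_p^p(Z,\mathrm{Leb})$ of \cite{EHJM,HL,BDG}.

Let $M_\alpha$ be the two-sided isotropic $\alpha$-stable L\'evy process in $\C$, normalized by $\E\exp(i\Re\int g\dd M_\alpha)=\exp(-\int|g|^\alpha)$. Define
\[
F_\alpha(\zeta)=\int_\R e^{2\tau\zeta-\tau^2}\dd M_\alpha(\tau).
\]
Since $M_\alpha$ grows at most polynomially, integration by parts shows that $F_\alpha$ is entire. Also $F_\alpha(0)\ne0$ almost surely. Let $\mathcal Z_\alpha$ be its zero process.

Up to a zero-free factor, a real translation of $F_\alpha$ shifts the noise $\mathrm dM_\alpha$, an imaginary translation multiplies the noise by a unimodular function, and $\zeta\mapsto-\zeta$ reflects it. Therefore $\mathcal Z_\alpha$ is stationary and ergodic, and it has the same law as $-\mathcal Z_\alpha$. The covariance of $e^{-\zeta^2/2}F_2(\zeta)$ is a multiple of $e^{\zeta\overline{\zeta'}}$, so $\mathcal Z_2$ is the zero set of the flat Gaussian analytic function.

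\section{Results}\label{sec:res}

We first characterize the laws that give the optimal rate.

\begin{theorem}\label{thm:rate}
For non-constant $\xi$, the following are equivalent.
\begin{enumerate}
\item Condition \eqref{eq:F} holds.
\item For every $p\in[1,\infty)$ there is $C$ such that $\E[W_p^p(\mu_n,\mu)]\le Cn^{-p/2}$ for all $n$.
\item The sequence $\sqrt n\,W_1(\mu_n,\mu)$ is tight.
\end{enumerate}
If \eqref{eq:F} fails, then $\sqrt n\,W_1(\mu_n,\mu)\to\infty$ in probability along a subsequence.
\end{theorem}

Next comes the limiting constant. No centering is needed, and nothing is assumed about the argument of $\xi$.

\begin{theorem}\label{thm:limit}
Suppose that $\xi$ is non-constant and satisfies \eqref{eq:Fa} for some $\alpha\in(0,2]$. Then, for every $p\in[1,\infty)$,
\[
n^{p/2}\,W_p^p(\mu_n,\mu)\longrightarrow c_p(\mathcal Z_\alpha)\in(0,\infty)\qquad\text{in }L^1 .
\]
\end{theorem}

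The largest displacement is more sensitive to the law. We write w.h.p.\ for ``with probability tending to one''.

\begin{theorem}\label{thm:sup}
Let $\xi$ be non-constant, and consider the condition
\begin{equation}\label{eq:H}
G(x)\le x^{-4}e^{A\sqrt{\log x}}\ \text{ for some $A$ and all large $x$},\qquad\text{and}\qquad \E\xi=0. \tag{H}
\end{equation}
\begin{enumerate}
\item If \eqref{eq:H} holds, there are $c,C>0$ such that w.h.p.
\[
c\,\frac{(\log n)^{1/4}}{\sqrt n}\le W_\infty(\mu_n,\mu)\le C\,\frac{(\log n)^{1/4}}{\sqrt n}.
\]
\item If \eqref{eq:H} fails, then $\sqrt n\,(\log n)^{-1/4}W_\infty(\mu_n,\mu)$ is not tight.
\item If $\E|\xi|^\varepsilon<\infty$ for some $\varepsilon>0$, then $W_\infty(\mu_n,\mu)\le C\sqrt{(\log n)/n}$ w.h.p. A lower bound of this order holds w.h.p.\ if $\xi$ has finite variance and non-zero mean, or if $G$ is regularly varying with index in $(-4,0)$.
\end{enumerate}
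\end{theorem}

Theorem \ref{thm:limit} rests on the following statement, which is not specific to polynomials. It says that the local limit determines the cost when the logarithmic potential stays of order one.

\begin{proposition}\label{prop:local}
Let $Z_n$ be any point processes with $n$ points on $S_n$. Suppose that $\Delta v_n=2\pi(Z_n-m)$ for random functions $v_n$ with $\sup_n\E|v_n(o)|^q<\infty$ for every $q\in[1,\infty)$. Suppose also that $Z_n$ converges locally to a stationary ergodic process $Z$ with the same law as $-Z$. Then $Z$ has intensity $1/\pi$ and, for every $p\in[1,\infty)$,
\[
\tfrac1nW_p^p(Z_n,m)\longrightarrow c_p(Z)<\infty\qquad\text{in }L^1.
\]
\end{proposition}

\section{Application to some specific laws}\label{sec:app}

\subsection{Discrete coefficients}
For coefficients uniform on $\{-1,1\}$, the cost for finite $p$ is asymptotic to the Gaussian cost, and $W_\infty$ has order $(\log n)^{1/4}n^{-1/2}$. Coefficients uniform on $\{0,1\}$ give the same limit for finite $p$, but $W_\infty$ has order $(\log n)^{1/2}n^{-1/2}$.

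\subsection{Heavy tails}
Every Pareto law gives the optimal rate for finite $p$, however small its exponent. On the other hand, let $\xi$ equal $x_j=2^{2^j}$ with probability $j!/x_j^2$ for $j\ge1$, and $0$ otherwise. All its moments of order less than two are finite. Yet $x^2G(x)/V(x)$ is of order $j$ at $x=x_j/2$, so the optimal rate fails.

\subsection{Zeros of stable analytic functions}
\begin{corollary}
For every $\alpha\in(0,2]$ and $p\in[1,\infty)$, the process $\mathcal Z_\alpha$ is a stationary perturbation of the uniformly shifted lattice $\sqrt\pi\,\mathbb Z^2$ by displacements with a finite $p$-th moment. In particular, it is hyperuniform.
\end{corollary}
\begin{proof}
Theorem \ref{thm:limit} gives $c_p(\mathcal Z_\alpha)<\infty$. This is equivalent to the first assertion, see \cite[Section 1.3]{HL} and \cite[Proposition 2.11]{EHJM}. A planar $L^2$-perturbed lattice is hyperuniform by \cite[Theorem 1]{DFHL}.
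\end{proof}

\section{Related results and comments}\label{sec:com}

The optimal transport results for zeros that we know of concern Gaussian coefficients \cite{ST2,GA}. The criterion of \cite{BDG} has been extended to compact manifolds in \cite{Man}, and optimal matching tails for independently perturbed lattices are obtained in \cite{ESY}. For non-Gaussian coefficients with a moment of order greater than two, Tao and Vu \cite{TV} proved local universality and controlled the logarithmic potential up to $n^\varepsilon$. G\"otze and Jalowy \cite{GJ} obtained a rate close to $n^{-1/2}$ for the discrepancy of Weyl polynomials in discs.

Several of our tools are borrowed. Transport estimates through the potential go back to \cite{ST2}, and its control by subharmonicity and small-ball estimates to \cite{ST3}. The lacunary argument in Lemma \ref{lem:potential} is that of \cite{TV}. The converse statements use the classical comparison of a power series with its largest term. The lower bound in Proposition \ref{prop:local} is the usual lower semicontinuity of the invariant cost \cite{HS,EHJM}. The main point of that proposition is the upper bound, where an invariant coupling must be turned into an exact coupling on the sphere.

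We do not compute $c_p(\mathcal Z_\alpha)$, and for $W_\infty$ we obtain orders of magnitude but no limiting constant. We do not treat Weyl polynomials, for which the zeros outside the limiting disc require a separate analysis.

\section{Proofs}\label{sec:proofs}

We write $\lesssim$ for an inequality up to a constant, and $\asymp$ when it holds in both directions. Constants may depend on the law of $\xi$ and on fixed exponents, but not on $n$, which is always taken large. We write $X_n=O_\P(y_n)$ if $X_n/y_n$ is tight.

\subsection{Preliminary estimates}

\step{Weights.} Write $z=\tan(t/\sqrt n)e^{i\theta}$, so that $t$ is the distance in $S_n$ to the pole $z=0$. For a polynomial $P$ of the form \eqref{eq:P} and $x=(t,\theta)$, put
\[
\|P(x)\|=\frac{|P(z)|}{(1+|z|^2)^{n/2}}=\Big|\sum_k\xi_ka_k(t)e^{ik\theta}\Big|,\qquad
a_k(t)=\binom nk^{1/2}\sin^k\!\frac t{\sqrt n}\,\cos^{n-k}\!\frac t{\sqrt n}.
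\]
The numbers $a_k(t)^2$ form a binomial law with mean $\kappa(t)=n\sin^2(t/\sqrt n)$ and standard deviation $\sigma(t)=\frac{\sqrt n}2\sin(2t/\sqrt n)$. The metric is $\mathrm dt^2+\sigma^2\mathrm d\theta^2$, and we have $\kappa'=2\sigma$ and $\mathrm d\log|z|/\mathrm dt=1/\sigma$.

Let $D=1+\sigma$. This function is $1$-Lipschitz and comparable to one plus the distance to the nearest pole. Define $t_k$ by $\kappa(t_k)=k$. A unit interval around $t$ contains $O(D(t))$ of the $t_k$. The function $a_k$ is maximal at $t_k$, where $a_k(t_k)\asymp D(t_k)^{-1/2}$ by Stirling's formula. Moreover,
\begin{equation}\label{eq:concave}
(\log a_k)''(t)=-\frac{k/n}{\sin^2(t/\sqrt n)}-\frac{1-k/n}{\cos^2(t/\sqrt n)}\le-1 .
\end{equation}
Consequently
\begin{equation}\label{eq:weights}
a_k(t)\lesssim D(t_k)^{-1/2}e^{-(t-t_k)^2/2}\lesssim D(t)^{-1/2}e^{-(t-t_k)^2/3}.
\end{equation}
Suppose that $t/\sqrt n$ stays in a compact subset of $(0,\pi/2)$, and set $\tau_k=(k-\kappa(t))/(2\sigma(t))$. Then $a_k(t)\lesssim n^{-1/4}e^{-c\tau_k^2}$ for all $k$, and the de Moivre--Laplace formula gives
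\begin{equation}\label{eq:clt}
a_k(t)=(2\pi\sigma^2)^{-1/4}e^{-\tau_k^2}\big(1+O(n^{-1/3})\big)\qquad\text{for }|\tau_k|\le\log n .
\end{equation}
Finally, the unit vectors $e(x)=(a_k(t)e^{ik\theta})_k\in\C^{n+1}$ satisfy
\begin{equation}\label{eq:gram}
|\langle e(x),e(y)\rangle|=\cos^n\big(d(x,y)/\sqrt n\big)\le e^{-d(x,y)^2/2}.
\end{equation}

\step{The potential.} The function $u=\log\|P_n\|$ satisfies $\Delta u=2\pi(Z_n-m)\ge-2$. Hence, for $r\le\sqrt n/10$ and $q\ge1$,
\begin{equation}\label{eq:submean}
u(x)\le\fint_{B(x,r)}u+Cr^2,\qquad \|P(x)\|^q\le C^q\fint_{B(x,1)}\|P\|^q .
\end{equation}
The second inequality follows from the first by Jensen's inequality, and it holds for every $P$ of degree at most $n$. We also have $\fint_{S_n}\|P\|^2=\sum_k|\xi_k|^2/(n+1)$.

\step{Smoothing.} For $1\le L\le\sqrt n/10$, let $\rho_L$ be the Markov operator whose symmetric kernel is proportional to $\varphi(d(x,y)/L)$. Here $\varphi$ is a fixed smooth even bump supported in $[-1,1]$. This operator fixes $m$, commutes with rotations and with $\Delta$, and satisfies
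\begin{equation}\label{eq:smooth}
|\nabla^j\rho_Lh(x)|\lesssim L^{-j}\fint_{B(x,L)}|h|,\qquad j=0,1,2 .
\end{equation}
It does not increase $W_p$. Indeed, the rotation taking $x$ to $y$ along a shortest geodesic moves no point by more than $d(x,y)$.

We use the following inequality of Peyre and Ledoux \cite{Peyre,Ledoux}. If $\nu\ll m$ has mass $n$ and $1/p+1/p'=1$, then
\begin{equation}\label{eq:dual}
W_p(\nu,m)\le p\,\sup\Big\{\int g\dd(\nu-m):\ \|\nabla g\|_{L^{p'}(m)}\le1\Big\}.
\end{equation}
Apply it to $\nu=\rho_1Z_n$, and note that $W_p^p(Z_n,\rho_1Z_n)\le n$. With \eqref{eq:smooth}, we obtain
\begin{equation}\label{eq:potW}
\tfrac1nW_p^p(Z_n,m)\lesssim1+\fint_{S_n}|v|^p\qquad\text{whenever }\Delta v=2\pi(Z_n-m).
\end{equation}

\subsection{Proof of Theorem \ref{thm:rate}}

Multiplying $\xi$ by a non-zero constant does not change the zeros, so we may assume $V(1)>0$. We have $Q=G+V/x^2$ and, almost everywhere,
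\begin{equation}\label{eq:logder}
-\frac{xQ'(x)}{Q(x)}=\frac{2V(x)}{V(x)+x^2G(x)} .
\end{equation}
Under \eqref{eq:F} there is therefore $\beta\in(0,2]$ such that
\begin{equation}\label{eq:Q}
\lambda^{-2}Q(x)\le Q(\lambda x)\le\lambda^{-\beta}Q(x)\qquad(x,\lambda\ge1).
\end{equation}
For $s\ge1$, define $b(s)\ge1$ by $Q(b(s))=Q(1)/s$, and put $\ell(s)=\log(b(s)/\sqrt s)$. Then $|\ell(s)-\ell(s')|\lesssim|\log(s/s')|$.

Fix $c_0>0$ with $\P(|\xi|\ge c_0)>0$. On the event $\max_k|\xi_k|<c_0$ we replace $P_n$ by $1$. This event is exponentially unlikely, so the change does not affect Theorems \ref{thm:rate} and \ref{thm:limit}, and its probability is absorbed in the estimates below.

\begin{lemma}\label{lem:potential}
Under \eqref{eq:F}, the function $v=u-\ell(\sqrt n)$ satisfies $\sup_n\E|v(o)|^q<\infty$ for every $q\in[1,\infty)$.
\end{lemma}

\begin{proof}
\textbf{Step 1 -- Moderate values:} Write $o=(t,\theta)$ and condition on $t$. Let $D=D(t)$ and $w_k=\sqrt D\,a_k(t)$. Then
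\[
u(o)-\ell(D)=\log\frac{|X|}{b(D)},\qquad X=\sum_k\xi_kw_ke^{ik\theta}.
\]
By \eqref{eq:weights}, $w_k\lesssim1$ and $\sum w_k^\gamma\lesssim D$ for each fixed $\gamma>0$. Since $\sum w_k^2=D$, at least $cD$ of the weights exceed some $c>0$.

Parseval's identity in $\theta$ and \eqref{eq:Q} give, for large $\lambda$,
\begin{equation}\label{eq:upper}
\P\big(|X|>\lambda b(D)\big)\le\E\min\Big(1,\frac{\sum|\xi_k|^2w_k^2}{\lambda^2b(D)^2}\Big)\le\sum_kQ\big(\lambda b(D)/w_k\big)\lesssim\lambda^{-\beta}.
\end{equation}

For the lower tail we use Esseen's inequality \cite{Esseen}. For independent real variables $X_k$ with independent copies $X_k'$, it states that
\[
\P\Big(\Big|\sum X_k\Big|\le x\Big)\lesssim\Big(\sum\E\min\big(1,|X_k-X_k'|^2/x^2\big)\Big)^{-1/2}.
\]
It extends to complex variables by taking either real or imaginary parts.

We have $\E\min(1,|\xi-\xi'|^2/x^2)\gtrsim Q(x)$ for $x\ge1$. Indeed, the left side is $\gtrsim x^{-2}$ because $\xi$ is non-constant, and $|\xi-\xi'|\ge|\xi|/2$ on the event $\{|\xi'|\le1,\ |\xi|\ge2\}$. Thus $\P(|X|\le x)\lesssim(DQ(x))^{-1/2}$ for $x\ge1$. Taking $x=\max(1,e^{-s}b(D))$ yields
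\[
\P\big(|X|\le e^{-s}b(D)\big)\lesssim e^{-\beta s/2}+D^{-1/2}.
\]
Now average over $t$. Since $\P(D<\delta\sqrt n)\lesssim\delta^2$, the variable $|\ell(D)-\ell(\sqrt n)|$ has a uniform exponential tail, and $\E D^{-1/2}\lesssim n^{-1/4}$. Therefore
\begin{equation}\label{eq:moderate}
\P(|v(o)|>s)\lesssim e^{-cs}+n^{-1/4}.
\end{equation}

\step{Step 2 -- Large values:} We claim that $\P(|v(o)|>\log^3n)$ decays faster than any power of $n$. For positive values this follows from \eqref{eq:upper}. For negative values, by the symmetry $k\leftrightarrow n-k$ and after discarding two tiny polar caps, it suffices to consider a fixed point with $\exp(-\log^{3/2}n)\le|z|\le1$.

Choose $0<\gamma<M$ with $\P(\gamma\le|\xi-\xi'|\le M)>0$, and let $\Lambda=4M/\gamma$. Let $k_1$ maximize $a_k=a_k(t)$, so that $a_{k_1}\ge(n+1)^{-1/2}$. Let $k_{j+1}$ be the first index after $k_j$ whose weight is at most $a_{k_j}/\Lambda$. Since $a_{k+1}/a_k\ge|z|/\sqrt n$, we have $a_{k_{j+1}}\ge a_{k_j}|z|/(\Lambda\sqrt n)$. Since $a_n\le2^{-n/2}$, the construction continues up to $J=\lfloor\log^{5/4}n\rfloor$, and $a_{k_J}\ge\exp(-C\log^{11/4}n)$.

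Generate each $\xi_{k_j}$ by choosing between two independent copies with a fair coin. Call $j$ good if the distance between these copies lies in $[\gamma,M]$. Condition on everything except the coins of the good indices. Distinct outcomes give values of $\sum\xi_ka_ke^{ik\theta}$ at distance at least $2\gamma a_{k_J}/3$ from each other. Hence
\[
\P\big(\|P_n(z)\|<\gamma a_{k_J}/3\big)\le\E\,2^{-\#\{\text{good }j\}}\le e^{-cJ}.
\]
As $|\ell(\sqrt n)|\lesssim\log n$, the claim follows.

\step{Step 3 -- Integration:} Up to a constant, $u$ is the sum of the functions $\log\sin(d(\cdot,\zeta)/\sqrt n)$ over the zeros $\zeta$. Its mean $\bar u$ therefore satisfies
\[
\fint|u-\bar u|^{2q}\lesssim n^{2q},\qquad \bar u\le\frac12\log\frac{\sum|\xi_k|^2}{n+1}\le\sup u\le\bar u+Cn .
\]
By \eqref{eq:Q}, $\E|\xi|^{\beta/2}<\infty$. Our convention bounds $\sum|\xi_k|^2$ from below. Thus $\E|v(o)|^{2q}$ grows at most polynomially in $n$. By Step 2 and the Cauchy--Schwarz inequality, values above $\log^3n$ contribute a vanishing amount to $\E|v(o)|^q$. By \eqref{eq:moderate}, the other values contribute $O(1+n^{-1/4}\log^{3q}n)$.
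\end{proof}

Lemma \ref{lem:potential} and \eqref{eq:potW} show that the first assertion of the theorem implies the second, which implies the third. It remains to prove the final statement. The idea is that, when \eqref{eq:F} fails, a single monomial dominates on most large balls.

\step{Step 1 -- Choice of the degree:} Take a sequence $x\to\infty$ along which $G=G(x)>0$ and $V(x)/(x^2G)\to0$. Fix $R\ge1$, put $\delta=R^{-2}$, and let $n=\lfloor\delta^2/G^2\rfloor$. Call an index $k$ \emph{big} if $|\xi_k|>x$. There are about $\delta\sqrt n$ big indices on average, and w.h.p.\ there is at least one.

Rank the big indices by $|\xi_k|a_k(t)$, breaking ties by the index, and let $k^*(t)$ be the highest ranked. Since $a_l/a_k$ is proportional to $|z|^{l-k}$, the function $k^*$ is non-decreasing. So its number of jumps is at most the number of big indices. The coordinate $t$ of $o$ has density $O(n^{-1/2})$. Hence $k^*$ is constant on $[t-2R,t+2R]$ with probability at least $1-C\delta R-o(1)$.

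\step{Step 2 -- The other big terms:} On this event, since $\mathrm d\log|z|/\mathrm dt\ge2/\sqrt n$, the term of any big index $l$ is at most $e^{-2R|l-k^*|/\sqrt n}$ times the leading term throughout $B(o,R)$.

For $h\neq0$ we have $\P(k^*(t)+h\text{ is big})\le2G$. To see this, let $E_k$ be the event that $k$ is the highest ranked big index other than $k+h$. It contains $\{k^*(t)=k\}$ and is independent of $\xi_{k+h}$. At most two of the events $E_k$ occur, since $k$ must rank first or second. Summing over $k$ gives the bound.

It follows that
\[
\E\sum_{l\text{ big},\ l\ne k^*}e^{-2R|l-k^*|/\sqrt n}\lesssim G\sqrt n/R\lesssim\delta .
\]
Outside a further event of probability $O(\delta)$, the other big terms therefore add up to at most half of the leading term on $B(o,R)$.

\step{Step 3 -- The small terms:} The law of $t/\sqrt n$ does not depend on $n$, and $G\sqrt n\to\delta$. So the distance from $t$ to the nearest $t_k$ with $k$ big is tight. By \eqref{eq:clt}, the reciprocal of the leading term is $O_\P(n^{1/4}/x)$, uniformly on $B(o,R)$.

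Let $P^{\mathrm s}$ be the sum of the terms that are not big. By \eqref{eq:submean},
\[
\E\sup_{B(o,R)}\|P^{\mathrm s}\|^2\lesssim R^2\,\E\fint_{S_n}\|P^{\mathrm s}\|^2=R^2V(x)=o(x^2n^{-1/2}).
\]
Thus $P^{\mathrm s}$ is negligible compared with the leading term, and $B(o,R)$ contains a zero with probability at most $C/R+o(1)$.

By Markov's inequality, with probability at least $1-2C/R-o(1)$, half of the sphere lies at distance at least $R$ from the zeros. In that case $\sqrt n\,W_1(\mu_n,\mu)\ge R/2$. A diagonal argument with $R\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:limit}}

By Lemma \ref{lem:potential} and Proposition \ref{prop:local}, it suffices to prove that $Z_n$ converges locally to $\mathcal Z_\alpha$. The limit is then positive by the deterministic lower bound.

Condition on $t/\sqrt n\in(0,\pi/2)$, and choose $b$ so that $2\sigma Q(b)=1$. If $z_0$ is the complex coordinate of $o$, the chart $\zeta\mapsto z_0e^{\zeta/\sigma}$ is asymptotic to $T_o$ on compact sets. In this chart the zeros are those of
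\[
f_n(\zeta)=\frac1b\sum_k\xi_ke^{ik\theta}\,\tilde a_k\,e^{2\tau_k\zeta},\qquad \tilde a_k=(2\pi\sigma^2)^{1/4}a_k(t).
\]
The computation \eqref{eq:upper}, with weights $e^{-c\tau_k^2}$, shows that $\int_{|\zeta|\le R}|f_n|^2$ is tight for each $R$. Hence $(f_n)$ is tight in the space of entire functions. By Hurwitz's theorem, it remains to identify the finite-dimensional limits. We do this for each fixed $\theta\notin\pi\mathbb Q$.

\step{Step 1 -- Removing the mean:} Fix finitely many $\lambda_j,\zeta_j\in\C$ and write $\sum_j\lambda_jf_n(\zeta_j)=b^{-1}\sum_k\xi_ks_k$. Then $|s_k|\lesssim e^{-c\tau_k^2}$. By \eqref{eq:clt}, uniformly for bounded $\tau_k$,
\[
s_k=e^{ik\theta}g(\tau_k)+o(1),\qquad g(\tau)=\sum_j\lambda_je^{2\tau\zeta_j-\tau^2}.
\]
For fixed $\zeta$, the sequence $\tilde a_ke^{2\tau_k\zeta}$ has bounded total variation. Indeed, its modulus is bounded, log-concave and of sum $O(\sigma)$, and its argument has increments $O(1/\sigma)$. Summation by parts gives $\sum_ks_k=O(1)$.

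In particular, when the variance is finite we may subtract the mean from $\xi$. This multiplies $b$ asymptotically by a positive constant, which does not affect the zeros. We may then assume that $m_b=\E[\xi1_{|\xi|\le b}]$ satisfies $|m_b|^2=o(V(b))$. When the variance is infinite, this follows from the Cauchy--Schwarz inequality. Since $2\sigma V(b)\le b^2$, we get $\sigma|m_b|^2/b^2\to0$.

\step{Step 2 -- Averaging the phases:} For $s\in\C$, define
\[
\Psi_n(s)=2\sigma\,\E\Big[e^{i\Re(s\xi)/b}-1-\tfrac ib\Re(s\xi)1_{|\xi|\le b}\Big].
\]
We have $\Psi_n(0)=0$. For $s,s'$ in a bounded set and $\eta=|s-s'|\le1$,
\[
|\Psi_n(s)-\Psi_n(s')|\lesssim\sigma\big(\eta V(b)/b^2+\eta^{1/2}G(b)+G(b\eta^{-1/2})\big)\lesssim\eta^{1/2}+\eta^{\beta/2}.
\]
Let $\phi_k=\E e^{i\Re(s_k\xi)/b}$, so that $\phi_k-1=\Psi_n(s_k)/(2\sigma)+i\Re(s_km_b)/b$. Step 1 gives $\sum|\phi_k-1|^2\to0$ and
\[
\sum_k\log\phi_k=\frac1{2\sigma}\sum_k\Psi_n(s_k)+o(1).
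\]
The $\tau_k$ have spacing $1/(2\sigma)$, and the phases $e^{ik\theta}$ equidistribute uniformly over long blocks of indices. Since the $\Psi_n$ are uniformly H\"older on bounded sets, the right side equals
\[
\int_\R\fint_0^{2\pi}\Psi_n\big(e^{i\omega}g(\tau)\big)\dd\omega\dd\tau+o(1).
\]
The inner average is $-2\sigma\E[1-J_0(|g(\tau)||\xi|/b)]$, where $J_0$ is the Bessel function. By \eqref{eq:Fa} and \eqref{eq:logder}, $Q$ is regularly varying with index $-\alpha$, and for $y>0$,
\[
2\sigma G(yb)\to(1-\tfrac\alpha2)y^{-\alpha},\qquad 2\sigma V(yb)/b^2\to\tfrac\alpha2y^{2-\alpha}.
\]
The function $1-J_0$ is bounded, positive on $(0,\infty)$, and asymptotic to $y^2/4$ at zero. Hence the inner average tends to $-\gamma_\alpha|g(\tau)|^\alpha$ for some $\gamma_\alpha>0$. By dominated convergence, $\prod_k\phi_k\to\exp(-\gamma_\alpha\int|g|^\alpha)$. Thus $f_n\to\gamma_\alpha^{1/\alpha}F_\alpha$ in law. \qed

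\subsection{Proof of Theorem \ref{thm:sup}}

The upper bounds follow from a small-ball estimate at many points, valid for every non-constant law. The lower bounds come from \emph{holes}, that is, balls without zeros. A hole of radius $R$ forces $W_\infty(Z_n,m)\ge R$.

\begin{lemma}\label{lem:small}
There is $C$ with the following property. Let $x_1,\dots,x_J\in S_n$ be at mutual distances at least $10$, with $D\ge D_0$ at each of them. If $CJ/\sqrt{D_0}\le\varepsilon\le1$, then
\[
\P\big(\|P_n(x_j)\|\le\varepsilon\text{ for all }j\big)\le(C\varepsilon)^J .
\]
Here $P_n$ is the polynomial \eqref{eq:P}, without any replacement.
\end{lemma}

\begin{proof}
Let $\phi(s)=\E e^{i\Re(s\xi)}$, so that $|\phi(s)|^2=\E\cos\Re(s(\xi-\xi'))$. Restricting this expectation to bounded values of $\xi-\xi'$ shows that $1-|\phi|^2$ dominates a non-zero, non-negative quadratic form near $0$. After rotating $\xi$, we may assume $|\phi(s)|\le e^{-c(\Re s)^2}$ for $|s|\le c$.

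For $\lambda\in\C^J$, let $s(\lambda)=\sum_j\lambda_je(x_j)\in\C^{n+1}$. Bounding the indicator of the event by a product of Fej\'er kernels, we find that its probability is at most
\[
(C\varepsilon)^{2J}\int_{[-1/\varepsilon,1/\varepsilon]^{2J}}\prod_k|\phi(s_k(\lambda))|\dd\lambda .
\]
On this cube, \eqref{eq:weights} gives $|s_k|\lesssim J/(\varepsilon\sqrt{D_0})$, which is small by assumption. So the integrand is at most $e^{-c\,\mathfrak q(\lambda)}$, where $\mathfrak q(\lambda)=\sum_k(\Re s_k)^2$.

By \eqref{eq:gram} and the separation of the points, $\mathfrak q(\lambda)+\mathfrak q(i\lambda)=|s(\lambda)|^2\ge|\lambda|^2/2$. The real quadratic form $\mathfrak q$ therefore has at least $J$ eigenvalues in $[1/4,\infty)$. Otherwise the span $E$ of the remaining eigenvectors would have dimension greater than $J$, and a non-zero vector of $E\cap iE$ would contradict the inequality.

Finally, the indicator of the cube is at most $e^{2J-\varepsilon^2|\lambda|^2}$. The resulting Gaussian integral is at most $(C/\varepsilon)^J$.
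\end{proof}

\step{Step 1 -- Reduction to the maximum:} Let $K(\log n)^{1/4}\le r\le\log n$, where $K$ is a large constant. We claim that w.h.p.
\begin{equation}\label{eq:reduction}
\sup u\le r^2\quad\Longrightarrow\quad W_\infty(Z_n,m)\le Cr .
\end{equation}

Take a maximal $r$-separated set $\mathcal N$ among the points at distance at least $2r$ from the poles. For $x\in\mathcal N$, the function $D$ is comparable to $D(x)\gtrsim r$ throughout $B(x,r)$. Apply Lemma \ref{lem:small} in this ball with
\[
J=\big\lfloor\min(cr^2,D(x)^{1/8})\big\rfloor,\qquad\varepsilon=\max\big(e^{-r^2},D(x)^{-1/4}\big).
\]
If $\varepsilon=D(x)^{-1/4}$, the bound is at most $D(x)^{-3}$, since $J\to\infty$. Otherwise $J=\lfloor cr^2\rfloor$, and the bound is at most $e^{-c'r^4}\le n^{-2}$. There are $O(4^j)$ points of $\mathcal N$ with $D(x)\asymp2^j$, so these bounds add up to $O(1/r)$.

Thus w.h.p.\ every ball of radius $4r$ contains a point $y$ with $u(y)\ge-r^2$. If also $\sup u\le r^2$, then \eqref{eq:submean} gives $\fint_{B(y,8r)}|u|\lesssim r^2$. By covering, the average of $|u|$ is $O(r^2)$ on every ball of radius at least $r$.

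Let $h=\rho_Lu$, where $L$ is a large constant multiple of $r$. By \eqref{eq:smooth}, $|\Delta h|\le1$ and $|\nabla h|\lesssim r$. The flow of the smooth vector field $-\nabla h/(2+s\Delta h)$, for $0\le s\le1$, carries $m$ to $(1+\Delta h/2)m=\rho_LZ_n$ and moves points by $O(r)$. Since $W_\infty(Z_n,\rho_LZ_n)\le L$, this proves \eqref{eq:reduction}.

\step{Step 2 -- The upper bounds:} If $\xi$ has a moment of positive order, then w.h.p.\ $\sup\|P_n\|^2\le\sum|\xi_k|^2\le n^C$. With \eqref{eq:reduction}, this gives the upper bound of the third assertion.

Now assume \eqref{eq:H}, with $A\ge1$. Let $\Lambda=e^{A\sqrt{\log n}}$ and $D_k=D(t_k)\asymp(1+\min(k,n-k))^{1/2}$. Then
\[
\sum_k\P\big(|\xi_k|>\Lambda\sqrt{D_k}\big)\le\Lambda^{-3}\sum_kD_k^{-2}\lesssim\Lambda^{-3}\log n\to0 .
\]
So w.h.p.\ $P_n$ equals the polynomial $\widetilde P$ with coefficients $\tilde\xi_k=\xi_k1_{|\xi_k|\le\Lambda\sqrt{D_k}}$.

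By \eqref{eq:weights}, each term $\tilde\xi_ka_k(t)$ is $O(\Lambda)$, and the variances add up to $O(1)$. Since $\xi$ is centered, $|\E\tilde\xi_k|\lesssim D_k^{-1/2}$, so $\sum_k|\E\tilde\xi_k|a_k(t)\lesssim1$. Bernstein's inequality gives $\E\|\widetilde P(x)\|^q\le(Cq\Lambda)^q$ for $q\ge2$. Taking $q=\log n$ and using \eqref{eq:submean}, we get $\sup\|\widetilde P\|\lesssim\Lambda\log n$ w.h.p. Thus $\sup u\lesssim\sqrt{\log n}$, and \eqref{eq:reduction} gives the upper bound of the first assertion.

\step{Step 3 -- Holes under \eqref{eq:H}:} Rotate $\xi$ so that its real and imaginary parts are uncorrelated and its real part has positive variance. Let $R=c_1(\log n)^{1/4}$ and $\varepsilon=e^{-2R^2}$. Fix $x=(t,\pi/2)$ with $t/\sqrt n\in[\pi/8,3\pi/8]$, and put
\[
N(P)^2=\int_{B(x,R+1)}\|P\|^2 .
\]
Let $H$ be the polynomial whose coefficient vector is $2\Re e(x)$. By \eqref{eq:gram}, $\|H\|\ge e^{-R^2}$ on $B(x,R)$, the contribution of the conjugate point being exponentially small. By \eqref{eq:submean}, any $P$ with $N(P-H)\le3\varepsilon$ has no zero in $B(x,R)$.

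Let $P^{\mathrm g}$ have centered Gaussian coefficients with the same $2\times2$ covariance matrix as $\xi$. We claim that
\begin{equation}\label{eq:gauss}
\P\big(N(P^{\mathrm g}-H)\le\varepsilon\big)\gtrsim\P\big(N(P^{\mathrm g})\le\varepsilon\big)\ge e^{-CR^4}.
\end{equation}
The first inequality is the Cameron--Martin bound for a symmetric set, since the shift is real and has norm at most $2$. For the second, Anderson's inequality allows us to enlarge the covariance to a multiple of the identity. The law of $\|P^{\mathrm g}\|$ is then invariant under rotations, and we may move $x$ to the pole. There $N(P^{\mathrm g})^2=\sum\lambda_k|g_k|^2$, where the $g_k$ are the coefficients and
\[
\lambda_k\lesssim R^2\min\big(1,(R+1)^{2k}/k!\big).
\]
For large $C$, the indices $k>CR^2$ contribute at most $\varepsilon^4$ in expectation. Requiring $|g_k|\le\varepsilon^2$ for the other indices proves \eqref{eq:gauss}.

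We transfer this bound by Lindeberg's method, using $\E|\xi|^3<\infty$. Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. The third derivatives of $\psi(N(P-H)^2/\varepsilon^2)$ in the $k$-th coefficient are $O(\varepsilon^{-3}N_k^3)$, where $N_k^2=\int_{B(x,R+1)}a_k^2$. We have $N_k\lesssim Rn^{-1/4}$ and $\sum N_k^2\lesssim R^2$. So the total replacement error is $n^{-1/4+o(1)}$. For small $c_1$, it follows that
\[
\P\big(N(P_n-H)\le2\varepsilon\big)\ge n^{-1/8}.
\]

Let $P^x$ be the part of $P_n$ with $|t_k-t|\le\log n$. By \eqref{eq:weights}, $\E N(P_n-P^x)^2\le n^{-10}$. Choose $c\sqrt n/\log n$ points $x$ as above, spaced by $3\log n$. The corresponding events $\{N(P^x-H)\le5\varepsilon/2\}$ are independent and have probability at least $n^{-1/8}/2$. Thus w.h.p.\ one of them occurs, while all the errors $N(P_n-P^x)$ are at most $\varepsilon/2$. This gives a hole of radius $R$ and completes the proof of the first assertion.

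\step{Step 4 -- Holes made by one coefficient:} Now let $\xi$ be arbitrary. Put $\Sigma=\sum|\xi_k|^2$ and $Y_n=\max|\xi_k|^2/\Sigma$, with $Y_n=0$ if $\Sigma=0$. Let $R\to\infty$ with $R\le\log n$. We claim that
\begin{equation}\label{eq:hole}
\P\big(Y_n\ge n^{-1/2}e^{3R^2}\text{ and there is no hole of radius }R\big)\to0 .
\end{equation}
Condition on the multiset of coefficients. The position $k^*$ of the largest one, with ties broken at random, is uniform. So w.h.p.\ it lies in $[n^{9/10},n-n^{9/10}]$. Then the second derivative \eqref{eq:concave} is $-2+o(1)$ within distance $R$ of $t_{k^*}$.

Let $B$ be the ball of radius $R$ centered at $(t_{k^*},\theta)$, with $\theta$ uniform. If $Y_n\ge n^{-1/2}e^{3R^2}$, then on $B$,
\[
|\xi_{k^*}|^2a_{k^*}^2\gtrsim Y_n\Sigma\,n^{-1/2}e^{-5R^2/2}\ge e^{R^2/2}\,\Sigma/n .
\]
Given $k^*$, each other coefficient has second moment at most $\Sigma/n$. By Parseval's identity in $\theta$ and \eqref{eq:submean}, the squared supremum on $B$ of the sum of the other terms has mean $O(R^2\Sigma/n)$. Markov's inequality proves \eqref{eq:hole}.

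Suppose that $G$ is regularly varying with index $-a\in(-4,0)$. For each $\eta>0$, w.h.p.\ $\max|\xi_k|^2\ge n^{2/a-\eta}$ and $\Sigma\le n^{\max(1,2/a)+\eta}$. Hence $Y_n\ge n^{-1/2+c}$, and there is a hole of radius $c'\sqrt{\log n}$ w.h.p.

\step{Step 5 -- Holes made by the mean:} Suppose that $\xi$ has finite variance and $\E\xi\ne0$. Write $P_n=(\E\xi)P^1+P^0$, where all coefficients of $P^1$ equal $1$. Let $B$ be the ball of radius $R=\frac14\sqrt{\log n}$ around $z=1$. By \eqref{eq:clt} and Poisson summation, on $B$,
\[
\|P^1(t,\theta)\|=(8\pi\sigma^2)^{1/4}e^{-\sigma^2\theta^2}+O(1)\ge n^{1/8}.
\]
Since $\E\|P^0(x)\|^2$ is the variance of $\xi$ at every point, \eqref{eq:submean} gives $\sup_B\|P^0\|=O_\P(R)$. So $B$ is a hole w.h.p. This completes the proof of the third assertion.

\step{Step 6 -- Necessity of \eqref{eq:H}:} Suppose that $(\log n)^{-1/4}W_\infty(Z_n,m)$ is tight. By \eqref{eq:hole}, there is $C$ such that for all large $n$,
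\[
\P\big(Y_n\ge n^{-1/2}e^{C\sqrt{\log n}}\big)<\tfrac18 .
\]
Take $x$ large with $G=G(x)>0$, and put $V=V(x)$ and $n=\lfloor1/(2G)\rfloor$. With probability at least $1/4$, exactly one coefficient exceeds $x$ in modulus. Given this, the squared moduli of the others add up to at most $4nV$ with probability at least $1/2$. Therefore
\[
\frac{x^2}{x^2+4nV}\le n^{-1/2}e^{C\sqrt{\log n}} .
\]
The right side tends to zero. Rearranging gives
\begin{equation}\label{eq:boot}
G\lesssim(V/x^2)^2\,e^{2C\sqrt{\log(1/G)}} .
\end{equation}
In particular $G\lesssim(V/x^2)^{3/2}=o(V/x^2)$, and this is also true when $G=0$. By \eqref{eq:logder}, $Q(x)=x^{-2+o(1)}$. Hence $G\lesssim Q^{3/2}=x^{-3+o(1)}$, so the variance is finite and $V$ is bounded.

Whenever $G(x)\ge x^{-4}$, inequality \eqref{eq:boot} now gives $G(x)\lesssim x^{-4}e^{4C\sqrt{\log x}}$. This proves the tail condition in \eqref{eq:H}. Step 5 then forces $\E\xi=0$, which proves the second assertion. \qed

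\section{Proof of Proposition \ref{prop:local}}\label{sec:local}

Testing the equation for $v_n$ against a bump function gives
\begin{equation}\label{eq:counts}
r^{-2}Z_n(B(o,r))\lesssim1+\fint_{B(o,2r)}|v_n|\qquad(1\le r\le\sqrt n/20).
\end{equation}
These normalized counts are thus bounded in every $L^q$. In particular, $Z$ has intensity $1/\pi$ and its counts have all moments.

For fixed $y\in\C$, the law of $o'=T_o(y)$ is asymptotically uniform in total variation. Away from small polar caps, $T_o^{-1}T_{o'}$ converges locally uniformly to the translation by $y$, uniformly for bounded $y$. This has two consequences. First, every limit in law of objects viewed from $o$ is stationary. Second, by \eqref{eq:counts} and Campbell's formula,
\begin{equation}\label{eq:palm}
\frac1n\,\E\int h(T_x^{-1}Z_n)\,Z_n(\mathrm dx)\to\E^0h(Z)\qquad\text{for bounded continuous }h .
\end{equation}
Put $X_n=W_p^p(Z_n,m)/n$. By \eqref{eq:potW}, $\sup_n\E X_n<\infty$.

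\step{Step 1 -- Lower bound:} Let $A_n$ be events depending on $Z_n$, with probabilities bounded below along a subsequence. Condition on $A_n$, and view an optimal coupling of $Z_n$ and $m$ from $o$. These random measures on $\C\times\C$ are tight. The expected mass of pairs of length greater than $R$ with an endpoint in a fixed ball is $O(R^{-p})$. So every subsequential limit is a stationary coupling of some point process $Z'$ with $\mathrm{Leb}/\pi$.

The law of $Z'$ is stationary and bounded by a multiple of the law of $Z$. By ergodicity, the two laws agree. Lower semicontinuity of the cost gives $c_p(Z)\le\liminf\E[X_n\mid A_n]$ along the subsequence.

Taking $A_n$ to be the whole space shows that $c_p(Z)<\infty$. Taking $A_n=\{X_n<c_p(Z)-\varepsilon\}$ shows that this event has probability tending to zero. To obtain convergence in $L^1$, it remains to prove
\begin{equation}\label{eq:goal}
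\limsup_n\E X_n\le c_p(Z).
\end{equation}

\step{Step 2 -- Continuous transport rules:} Take a balancing kernel of nearly minimal cost, and average it with its reflection $K(-Z,-\,\cdot)$. Since $Z$ is symmetric, the new kernel is balancing, has the same cost, and has mean displacement zero under $\E^0$. Convolve it with the uniform law on a small centered disc. We obtain a balancing kernel with a density $K(Z,y)$, whose cost is arbitrarily close to $c_p(Z)$, and such that
\begin{equation}\label{eq:drift}
\E^0\int yK(Z,y)\dd y=0 .
\end{equation}

There are bounded, jointly continuous probability densities $K_j(Z,y)$, supported in $|y|\le R_j$, such that
\begin{equation}\label{eq:approx}
\varepsilon_j=\E^0\int(1+|y|^p)\,|K_j-K|\dd y\to0 .
\end{equation}
To construct them, approximate $K$ in this weighted $L^1$ norm by a bounded continuous $k\ge0$ with bounded support in $y$. Divide $k$ by $\max(1,\int k\dd y)$, and restore any missing mass with a fixed bump function.

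On $S_n$, spread the mass at each $x\in Z_n$ according to the image under $T_x$ of $K_j(T_x^{-1}Z_n,y)\dd y$. Call the resulting measure $\nu_j$. For sequences of random measures on $S_n$, write
\[
[\nu,\nu']=\limsup_{n\to\infty}\big(\tfrac1n\E W_p^p(\nu,\nu')\big)^{1/p}.
\]
This quantity satisfies the triangle inequality. By \eqref{eq:palm},
\begin{equation}\label{eq:ab}
[Z_n,\nu_j]^p\le\E^0\int|y|^pK\dd y+\varepsilon_j,\qquad[\nu_i,\nu_j]^p\le2^p(\varepsilon_i+\varepsilon_j).
\end{equation}
For the second bound, leave the common part of the two kernels in place and move the rest through $x$.

\step{Step 3 -- Correcting short scales:} Let $h_j$ be the density of $\nu_j$ with respect to area. We can transport $\nu_j$ to $\rho_L\nu_j$ by moving the mass $(h_j(x)-h_j(x'))_+\,\rho_L(x,x')$ from $x$ to $x'$ and leaving the rest in place. Hence
\[
W_p^p(\nu_j,\rho_L\nu_j)\le L^p\int_{S_n}|h_j-1/\pi| .
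\]
By local convergence, $h_j(o)$ converges in law to $\int K_j(Z-x,-x)\,Z(\mathrm dx)$, and it is uniformly integrable by \eqref{eq:counts}. With $K$ in place of $K_j$, this integral equals $1/\pi$ almost surely. Campbell's formula then gives
\begin{equation}\label{eq:c}
[\nu_j,\rho_L\nu_j]^p\le L^p\varepsilon_j .
\end{equation}

\step{Step 4 -- Correcting long scales:} We claim that for each fixed $i$,
\begin{equation}\label{eq:d}
\limsup_{L\to\infty}\,[\rho_L\nu_i,m]\le C\varepsilon_i ,
\end{equation}
where $C$ depends only on $p$.

Take $L\ge\max(1,R_i^2)$, and let $g$ be smooth with $\|\nabla g\|_{p'}\le1$. Put $g_L=\rho_Lg$ and $M(x)=\fint_{B(x,3L)}|\nabla g|$, so that $\|M\|_{p'}\le1$. Since $\rho_L$ commutes with infinitesimal rotations, \eqref{eq:smooth} gives $|\nabla g_L|\lesssim M(x)$ and $|\nabla^2g_L|\lesssim M(x)/L$ on $B(x,2L)$. We decompose
\[
\int g\dd(\rho_L\nu_i-m)=\int g_L\dd(\nu_i-Z_n)+\frac1{2\pi}\int v_n\,\Delta g_L .
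\]
The last term is $O(\|v_n\|_p/L)$.

For the first term, let $\delta(Z)=\int yK_i(Z,y)\dd y$, and let $\delta_x$ be the tangent vector at $x$ with coordinates $\delta(T_x^{-1}Z_n)$. Set $r=\sqrt L$ and
\[
J(w)=\frac1{|B(w,r)|}\int_{B(w,r)}\delta_x\,Z_n(\mathrm dx),\qquad I(w)=\frac{Z_n(B(w,r))}{|B(w,r)|},
\]
where $\delta_x$ is parallel transported to $w$. Expand $g_L$ to first order at each $x\in Z_n$. Then average over $w\in B(x,r)$ and replace $\nabla g_L(x)$ by $\nabla g_L(w)$. This gives
\[
\int g_L\dd(\nu_i-Z_n)=\int\nabla g_L\cdot J+O\Big(\frac{R_i^2+R_ir}{L}\int MI\Big).
\]
By H\"older's inequality, \eqref{eq:dual} and \eqref{eq:counts},
\[
[\rho_L\nu_i,m]\le C\limsup_n\big(\E|J(o)|^p\big)^{1/p}+C_iL^{-1/2}.
\]
As $n\to\infty$, the vector $J(o)$ converges in law, with all moments, to
\[
\frac1{\pi r^2}\int_{|x|<r}\delta(Z-x)\,Z(\mathrm dx).
\]
By the mean ergodic theorem, this tends to $\E^0\delta/\pi$ in $L^p$ as $r\to\infty$. Finally, $|\E^0\delta|\le\varepsilon_i$ by \eqref{eq:drift} and \eqref{eq:approx}. This proves \eqref{eq:d}.

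\step{Step 5 -- Conclusion:} Since $\rho_L$ does not increase $W_p$,
\[
[Z_n,m]\le[Z_n,\nu_j]+[\nu_j,\rho_L\nu_j]+[\nu_j,\nu_i]+[\rho_L\nu_i,m].
\]
Let $j\to\infty$, then $L\to\infty$, and then $i\to\infty$. By \eqref{eq:ab}, \eqref{eq:c} and \eqref{eq:d}, we obtain $[Z_n,m]^p\le\E^0\int|y|^pK\dd y$. The right side is arbitrarily close to $c_p(Z)$, which proves \eqref{eq:goal}. \qed

\end{document}
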